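# Sharp limits of linear-optical receivers for thermal Gaussian light

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of the collective quantum advantage for centered thermal Gaussian states is available to linear optics. The receiver may store all copies, interfere them with each other and with coherent light, apply arbitrary destructive measurements to one mode at a time, and use any finite amount of feedback. At each positive occupation covariance, its Fisher information matrix is dominated, within an absolute factor, by that of heterodyne plus one single-copy mode sorter with photon counters. For faint light in a fixed number of modes, the attainable information per photon converges to that of measurements on individual photons, uniformly in the number of copies. At isotropic occupation $s$ in $d$ modes, the best total information is smaller than the collective value by a factor of order $\min\{d,1+1/s\}$, and is strictly smaller whenever $d\ge2$. As $s\to0$ and $ds\to\infty$, it is asymptotically twice the best single-copy quantum value, and an adaptive homodyne receiver attains it. The proof adds to the Gaussian score a divergence that cancels all same-detector products. It also covers detectors acting on $k$ modes and gives finite-sample bounds. Tomography to small trace-norm error $\epsilon$ needs at least order $d^3/(k\epsilon^2)$ copies. For worst-case high-degree source energies over a white background, with faint light in sufficiently many modes, linear optics saves at most a squared logarithm over heterodyne.

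**Keywords.** Thermal Gaussian states; linear optics; collective measurement; Fisher information; minimax risk.
**MSC 2020.** 62C20, 62B15, 81P50, 81V80.

## 1 Introduction

Thermal light is a mixture of coherent states, yet its best measurement can be a joint quantum measurement on many copies. An optical bench also processes copies jointly: delay lines store them, interferometers mix them, and detector outcomes steer the later settings. We ask how much of the collective gain these tools can deliver.

Schubr [16] showed that, for high-order source energies observed over a known background, collective measurements reduce the heterodyne sample cost by the factor $1+1/s_0$, where $s_0$ is the output occupation floor. The optimal observable in that work is a polynomial in the field operators of all copies, while the least favorable scalar instance is solved by one photon counter. The comparison therefore leaves open whether interferometers and counters suffice in general. We prove that they do not.

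Let $\mathcal I$ be the Fisher information about the $d\times d$ occupation covariance $B\succ0$ collected from $N$ copies. For any adaptive linear-optical receiver with coherent ancillas and single-mode detectors, our principal theorem gives

$$\mathcal I\preceq N\,(16\,\mathcal I_{\rm het}+10\,\mathcal I_{\mathsf S}).$$

Here $\mathcal I_{\rm het}$ belongs to heterodyne of one copy. The form $\mathcal I_{\mathsf S}$ belongs to a fixed interferometer on one copy followed by photon counters, chosen according to the receiver and to $B$. Thus storage, interference between copies and feedback are locally worth at most a constant factor, for all parameters at once.

If $B\succeq sI_d$ and each detector acts on at most $k$ modes, the information per copy and per parameter is at most

$$\Big(s^2+\frac{s(1+2s)}{2s+k/d}\Big)^{-1}.$$

At $B=sI_d$ the collective value is $1/(s^2+s)$. For faint light with $ds/k\to\infty$ our bound tends to $2$. We construct a receiver attaining this value, whereas arbitrary single-copy quantum measurements reach only $1$. Storing light therefore helps, but it recovers only a factor two out of an available factor $1/s$.

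**Earlier methods and what is added.** For $k=1$ the receiver class is that of Rosati, Mari and Giovannetti [14], who bound its communication rate by a feedback-capacity argument. Covariance estimation requires another method, because the amplitudes are latent and successive outcomes are dependent even when the parameter is given. The closest estimation bounds concern measurements that are local between apertures [17], Gaussian measurements [18], and measurements with nonnegative Wigner functions [5]. None of these covers photon counting behind a general interferometer. Bounds for separate copies [7], or for bounded blocks of Gaussian copies [4, 15], do not cover interference among all copies. Collective gains for thermal light are studied in [8, 12], and their realization with available optical components is posed as a problem in [12].

We use the Gill–Massar device of summing over an operator basis [7], an integration by parts of the type found by Carlen for entire functions [2], and the van Trees inequality [6]. Heterodyne followed by conditional homodyne appears in quantum illumination [13]; our attaining receiver iterates that idea on weak taps of the stored light. The new step is a corrected score whose second moment can be bounded for every adaptive receiver.

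Section 2 defines the receivers and states the results. Section 3 constructs the corrected score, and Section 4 derives the information bounds and the attaining measurements. Section 5 proves the finite-sample bounds. Section 6 locates the separation boundary and gives examples.

## 2 Experiment and main conclusions

For $B\succ0$ let

$$\rho_B=\mathbb E\,|z\rangle\langle z|,\qquad z\sim\mathrm{CN}(0,B),\qquad \mathbb Ezz^*=B. \tag{1}$$

Then $\rho_B^{\otimes N}$ is the mixture of coherent states with amplitude $Z\sim\mathrm{CN}(0,\Sigma)$ on $\mathbb C^d\otimes\mathbb C^N$, where $\Sigma=B\otimes I_N$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms.

A *linear-optical receiver of width $k$* starts with all $N$ copies and performs any finite number of steps. Each step consists of three operations, chosen measurably from the earlier outcomes:

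1. Append finitely many modes in coherent states.
2. Apply any passive interferometer and any displacement to all modes in hand.
3. Send at most $k$ output modes to a detector, which performs an arbitrary POVM and absorbs them.

The other modes are stored without loss until the last step, and are then discarded.

Width one includes direct detection, mode sorting, homodyne, heterodyne and displaced counting with feedback. It includes quantum-limited phase-insensitive amplifiers, which can be built from a tap, heterodyne and displacement [9]. A detector may use squeezing, nonlinear interactions and nonclassical ancillas internally. Only its classical outcome leaves it.

For a measurement with outcome density $p_B$ and a Hermitian direction $H$, put

$$\mathcal I(H)=\mathbb E\big(\partial_t\log p_{B+tH}\big|_{t=0}\big)^2,\qquad \operatorname{tr}\mathcal I=\sum_{\mu=1}^{d^2}\mathcal I(H_\mu),$$

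where $(H_\mu)$ is an orthonormal basis of the Hermitian matrices.

A *mode sorter* $\mathsf S$ is a finite family of nonzero vectors with $\sum_l x_lx_l^*\preceq I_d$. It acts on one copy and vacuum, producing amplitudes $x_l^*z$ whose photons are counted. Its Fisher information is $\mathcal I_{\mathsf S}$. We also put

$$\mathcal I_{\rm het}(H)=\operatorname{Tr}\big[\big((B+I)^{-1}H\big)^2\big],\qquad F_{\mathsf S}(H)=\sum_l\frac{(x_l^*Hx_l)^2}{x_l^*Bx_l}. \tag{2}$$

The first form is the heterodyne information in one copy.

**Theorem 2.1 (Reduction to sorting and heterodyne).** *Fix $B\succ0$ and a receiver of width one on $N$ copies. There is a mode sorter $\mathsf S$ such that, for every Hermitian $H$,*

$$\mathcal I(H)\le N\big(16\,\mathcal I_{\rm het}(H)+10\,\mathcal I_{\mathsf S}(H)\big). \tag{3}$$

*If $B\preceq\varepsilon I_d$ with $\varepsilon\le1$, the sorter can be chosen with $\sum_l x_lx_l^*=I_d$ and*

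$$\mathcal I(H)/N\le(1+4\varepsilon)F_{\mathsf S}(H)+4\|H\|_2^2. \tag{4}$$

*For such $B$, every sorter satisfies $\mathcal I_{\mathsf S}\succeq F_{\mathsf S}/(1+\varepsilon)$.*

To interpret (4), fix a faithful density matrix $\tau$ and a traceless $H$. Take $B=\varepsilon\tau$ and the direction $\varepsilon H$, and divide by $\varepsilon$. The right side becomes the Fisher information of the POVM $(x_lx_l^*)$ on one photon in state $\tau$, plus $O(\varepsilon)$. The faint-light benchmark for linear optics is therefore the separable benchmark of [7], however many copies interfere.

At $B=sI_d$, consider the supremum of $\operatorname{tr}\mathcal I/(Nd^2)$ over $N$ and over a class of measurements. Denote it by $\mathcal J_Q$ for all collective POVMs, by $\mathcal J_1$ for adaptive single-copy POVMs, and by $\mathcal J_L$ for receivers of width $k$.

**Theorem 2.2 (Information envelopes).** *If $B\succeq sI_d$ with $s>0$, every receiver of width $k$ obeys*

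$$\frac{\operatorname{tr}\mathcal I}{Nd^2}\le\Big(s^2+\frac{s(1+2s)}{2s+k/d}\Big)^{-1}. \tag{5}$$

*At $B=sI_d$,*

$$\mathcal J_L\ge\max\Big\{\frac1{ds(1+s)},\,g(s)\Big\},\qquad g(s)=\frac1{s(1+s)}\Big(1-\frac{\log(1+2s)}{2s(1+s)}\Big), \tag{6}$$

$$\mathcal J_Q=\frac1{s(1+s)},\qquad \frac1{(1+s)^2}\le\mathcal J_1\le\frac{1+1/(ds)}{(1+s)^2}. \tag{7}$$

*Hence $\mathcal J_L<\mathcal J_Q$ whenever $k<d$. If $s\to0$ and $ds/k\to\infty$, then $\mathcal J_1\to1$, $\mathcal J_L\to2$ and $s\mathcal J_Q\to1$. For $k=1$, we have $ds\,\mathcal J_L\to1$ as $ds\to0$, and for all $d,s$,*

$$\tfrac14\min\{d,1+1/s\}\le\mathcal J_Q/\mathcal J_L\le\min\{d,1+1/s\}. \tag{8}$$

We next take the experiment of [16]. The observed covariance is $B=\eta A+B_0$, with unknown $A\succeq aI_d$ and known $a>0$, $0<\eta\le1$, $B_0\succeq0$. For a nonzero homogeneous holomorphic polynomial $f$ of degree $n$, the source energy is $F_f(A)=\mathbb E|f(z)|^2$ with $z\sim\mathrm{CN}(0,A)$. Define

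$$R_L=\sup_f\ \inf_{\text{receiver},\,Y}\ \sup_{A\succeq aI_d}\mathbb E_A\Big(\frac{Y}{F_f(A)}-1\Big)^2, \tag{9}$$

using receivers of width $k$ and arbitrary real decisions $Y$. Define $R_Q$ and $R_{\rm het}$ in the same way for collective POVMs and for heterodyne. Put

$$c=\eta a,\qquad s_0=c+\|B_0\|,\qquad s_*=c+\lambda_{\min}(B_0),\qquad \Gamma_Q=\frac{s_0(1+s_0)}{c^2},\qquad\Gamma_{\rm het}=\frac{(1+s_0)^2}{c^2}.$$

For $\nu\in\{Q,{\rm het}\}$ and $x_\nu=\Gamma_\nu n^2/N$, Theorem 2.1 of [16] gives

$$\tfrac1{512}\min(1,x_\nu)\le R_\nu\le1-e^{-x_\nu}. \tag{10}$$

**Theorem 2.3 (Source energies).** *Suppose $r=\min\{d,k/s_*\}\ge2$. Let $0<\delta<1/3$ and $\ell=\log(12r^2/\delta)$. Then*

$$N\le\frac{\delta^3}{3}\,\frac{rs_*}{k}\,\frac{n^2e^{-2\ell/n}}{c^2\ell^2}\quad\Longrightarrow\quad R_L\ge1-3\delta. \tag{11}$$

For example, let $B_0$ be a multiple of the identity, with $s_0\le1/2$, $d\ge k/s_0$ and $n\ge\log(k/s_0)$. Risk at most $1/2$ then requires $N\gtrsim\Gamma_{\rm het}n^2/\log^2(k/s_0)$. A collective measurement needs only order $s_0\Gamma_{\rm het}n^2$ copies.

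**Theorem 2.4 (Tomography).** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. Suppose $0<\epsilon\le\epsilon_0$ and a receiver of width $k$ on $N$ copies outputs $\widehat\rho$ with $\Pr(\|\widehat\rho-\rho_B\|_1\le\epsilon)\ge2/3$ for every $B$ with spectrum in $[\frac1{2d},\frac3{2d}]$. Then $N\ge c_0d^3/(k\epsilon^2)$.*

Heterodyne learns these states from $O(d^3/\epsilon^2)$ copies [1, 5], so the order is exact for fixed $k$. Collective measurements need only $O(d^2/\epsilon^2)$ copies [3].

## 3 A corrected score and its second moment

The difficulty is visible on one photon counter. Given the amplitude $z$, the count $y$ is Poisson with mean $|z|^2$, and the amplitude score is $w=y/\bar z-z$. Increasing the occupation applies the heat generator to the likelihood, which produces the variable $|w|^2-1$. Its conditional variance is $2+|z|^{-2}$, which is not integrable over a Gaussian $z$.

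For a receiver with many steps, the heat generator produces products of scores from all pairs of detectors. Products from different detectors are controlled by a martingale argument. We cancel the products from the same detector by adding a term of zero posterior mean.

### 3.1 Detector increments

Let the receiver have $m$ steps, and let $\mathcal F_j$ be generated by its first $j$ outcomes. Given $Z$ and the record, all stored light is coherent, with amplitude affine in $Z$. Detector $j$ therefore receives amplitude $V_j^*Z$ plus a known displacement, which we absorb into its POVM. The matrix $V_j$ is $\mathcal F_{j-1}$-measurable and, after padding with vacuum, has $k$ columns.

If $T_jZ$ is the linear part of the stored amplitude, passivity gives $T_{j-1}^*T_{j-1}=V_jV_j^*+T_j^*T_j$, with $T_0=I$. Represent the discarded light by $V_{m+1}=(T_m^*T_m)^{1/2}$. Along every record,

$$\sum_{j=1}^{m+1}V_jV_j^*=I. \tag{12}$$

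**Lemma 3.1.** *Every POVM on $k$ modes has a refinement whose outcome density in the coherent state $|z\rangle$ is $|\psi(z)|^2e^{-|z|^2}$, where $\psi$ is an entire function depending on the outcome. The vector $w=\overline{\nabla\psi(z)/\psi(z)}-z$ satisfies*

$$\mathbb E_zw=0,\qquad \mathbb E_zww^*\preceq I_k. \tag{13}$$

*Proof.* Let $\mu_0$ be the outcome law in a faithful state. The Fock matrix entries of the POVM have $\mu_0$-densities $m_{\alpha\beta}(y)$, which form a positive semidefinite matrix for almost every $y$. Cholesky factorization gives

$$m_{\alpha\beta}(y)=\sum_i\overline{e_\alpha(y,i)}\,e_\beta(y,i).$$

These choices can be made measurably in $y$ and in any earlier record. Use $(y,i)$ as the refined outcome, and let $\mu$ be $\mu_0$ times counting measure.

The $e_\beta$ are orthonormal in $L^2(\mu)$, because the POVM has total mass $I$. Hence $\sum_\beta2^{-|\beta|}|e_\beta|^2<\infty$ almost everywhere, and $\psi(z)=\sum_\beta e_\beta z^\beta/\sqrt{\beta!}$ is entire. Summing the stated density over $i$ returns the original outcome law.

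The series and its derivatives converge in $L^2(\mu)$, and $\int\psi(z)\overline{\psi(z')}\,d\mu=e^{z'^*z}$. Put $\chi=\nabla\psi-\bar z\psi$. Differentiating this kernel gives

$$\int\chi\,\overline\psi\,d\mu=0,\qquad\int\chi\chi^*\,d\mu=e^{|z|^2}I_k.$$

Since $w=\overline{\chi/\psi}$ wherever $\psi(z)\ne0$, these identities imply (13). □

Refining every detector cannot decrease $\mathcal I$ and does not alter the law of the $V_j$. We assume this done. Write $\psi_j,w_j$ for the objects at step $j$, with $w_j$ evaluated at $z=V_j^*Z$. Then (13) holds conditionally on $\mathcal G_{j-1}=\sigma(Z,\mathcal F_{j-1})$.

### 3.2 Integration by parts under the posterior

Let $K$ be a deterministic $dN\times dN$ matrix. For $j\le m+1$, let $U_j$ be a bounded $\mathcal F_{j-1}$-measurable matrix of the same shape as $V_j$. For $0\le j\le m$ define

$$\xi_j=-\Sigma^{-1}Z+\sum_{i\le j}V_iw_i,\qquad \zeta_j=K^*\Sigma^{-1}Z+\sum_{i\le j}U_iw_i. \tag{14}$$

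Both vectors are square integrable by (13). Put

$$\Lambda_j=\sum_{i\le j}V_iV_i^*,\qquad C_j=-K^*\Sigma^{-1}+\sum_{i\le j}U_iV_i^*.$$

**Lemma 3.2.** *Almost surely,*

$$\mathbb E[\zeta_j\xi_j^*\mid\mathcal F_j]=C_j,\qquad \mathbb E[\xi_j\xi_j^*\mid\mathcal F_j]=\Sigma^{-1}+\Lambda_j. \tag{15}$$

*Proof.* Fix the first $j$ outcomes. The posterior density of $Z$ is

$$\pi(Z)\propto e^{-Z^*(\Sigma^{-1}+\Lambda_j)Z}\prod_{i\le j}|\psi_i(V_i^*Z)|^2.$$

Let $\partial$ be the row of holomorphic Wirtinger derivatives in $Z$. Outside the null set where $\pi$ vanishes, $\partial\log\pi=\xi_j^*$. The first term of $w_i$ is antiholomorphic there, so $\partial w_i=-V_i^*$ and $\partial\zeta_j=-C_j$.

The product $\pi\zeta_j$ extends smoothly across the zeros, since $\pi$ cancels each denominator $\overline{\psi_i}$. Thus

$$\partial(\pi\zeta_j)=\pi\,(\zeta_j\xi_j^*-C_j)\quad\text{almost everywhere}.$$

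For almost every record, both $\pi\zeta_j$ and this derivative are integrable, by Cauchy–Schwarz. A smooth cutoff then shows that the derivative has integral zero. This proves the first identity. The second is its special case $K=-I$, $U_i=V_i$. □

### 3.3 The variance inequality

Write $\mathbf H=H\otimes I_N$ and $K_{\rm s}=(K+K^*)/2$.

**Theorem 3.3 (Corrected score bound).** *If $V_j^*U_j=0$ for all $j\le m$, then*

$$\mathcal I(H)\le\big\|\Sigma^{-1/2}(\mathbf H-K_{\rm s})\Sigma^{-1/2}\big\|_2^2+\mathbb E\sum_{j=1}^{m+1}\Big(\big\|\Sigma^{-1/2}(KV_j-U_j)\big\|_2^2+2\|U_j\|_2^2\Big). \tag{16}$$

*No orthogonality is required of $U_{m+1}$.*

*Proof.* The record is generated from $Z$ by a kernel that does not depend on $B$. Its likelihood ratios are therefore conditional expectations of Gaussian likelihood ratios. They are smooth in $B$, and the score of the record is the conditional expectation of the Gaussian score $\xi_0^*\mathbf H\xi_0-\operatorname{Tr}\mathbf H\Sigma^{-1}$.

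By (15), the corrected variable

$$\mathcal S=\xi_0^*\mathbf H\xi_0-\operatorname{Tr}\mathbf H\Sigma^{-1}+\operatorname{Re}\big(\xi_m^*\zeta_m-\operatorname{Tr}C_m\big)$$

has the same conditional expectation given $\mathcal F_m$. Hence $\mathcal I(H)\le\mathbb E\mathcal S^2$.

For $1\le j\le m+1$, put $q_j=U_j^*\xi_{j-1}+V_j^*\zeta_{j-1}$. For $j\le m$, the same-detector product $w_j^*V_j^*U_jw_j$ vanishes, so

$$\operatorname{Re}(\xi_j^*\zeta_j-\xi_{j-1}^*\zeta_{j-1})=\operatorname{Re}q_j^*w_j.$$

Also $\operatorname{Re}\operatorname{Tr}C_m=-\operatorname{Tr}K_{\rm s}\Sigma^{-1}$. It follows that

$$\mathcal S=\Big[\xi_0^*(\mathbf H-K_{\rm s})\xi_0-\operatorname{Tr}(\mathbf H-K_{\rm s})\Sigma^{-1}\Big]+\sum_{j=1}^m\operatorname{Re}q_j^*w_j.$$

The bracket is a centered Gaussian quadratic form whose variance is the first term of (16). The remaining terms are martingale differences for $(\mathcal G_j)$, with second moments at most $\mathbb E|q_j|^2$. It thus suffices to bound the larger sum $\sum_{j\le m+1}\mathbb E|q_j|^2$.

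Conditioning on $\mathcal F_{j-1}$ and using (15),

$$\mathbb E|q_j|^2=\mathbb E\Big[\operatorname{Tr}U_j^*(\Sigma^{-1}+\Lambda_{j-1})U_j+2\operatorname{Re}\operatorname{Tr}V_j^*C_{j-1}U_j+|V_j^*\zeta_{j-1}|^2\Big]. \tag{17}$$

We sum the last term by parts. The matrix $I-\Lambda_j$ is positive semidefinite and $\mathcal F_{j-1}$-measurable, so for $j\le m$ equation (13) gives

$$\mathbb E\,\zeta_j^*(I-\Lambda_j)\zeta_j\le\mathbb E\,\zeta_{j-1}^*(I-\Lambda_j)\zeta_{j-1}+\mathbb E\operatorname{Tr}U_j^*(I-\Lambda_j)U_j.$$

Since $\Lambda_0=0$ and $\Lambda_{m+1}=I$, telescoping yields

$$\sum_{j=1}^{m+1}\mathbb E|V_j^*\zeta_{j-1}|^2\le\operatorname{Tr}K^*\Sigma^{-1}K+\mathbb E\sum_{j=1}^{m+1}\operatorname{Tr}U_j^*(I-\Lambda_j)U_j. \tag{18}$$

By (12), the first term on the right equals $\sum_j\|\Sigma^{-1/2}KV_j\|_2^2$.

For the middle term of (17), put $\Theta=\sum_{j\le m+1}U_jV_j^*$. Cyclicity of the trace gives

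$$2\sum_{i<j}\operatorname{Tr}V_j^*U_iV_i^*U_j=\operatorname{Tr}\Theta^2-\sum_j\operatorname{Tr}\big[(V_j^*U_j)^2\big].$$

Insert this and (18) into the sum of (17), and use $\Lambda_{j-1}+I-\Lambda_j=I-V_jV_j^*$. The terms containing $\Sigma^{-1}$ complete a square. We obtain the expectation of

$$\sum_j\Big(\|\Sigma^{-1/2}(KV_j-U_j)\|_2^2+\|U_j\|_2^2\Big)+\operatorname{Re}\operatorname{Tr}\Theta^2-\sum_j\Big(\|V_j^*U_j\|_2^2+\operatorname{Re}\operatorname{Tr}\big[(V_j^*U_j)^2\big]\Big)$$

as an upper bound. Each summand in the last sum is nonnegative. Finally, the block row $(V_1,\dots,V_{m+1})$ is a contraction by (12), so

$$|\operatorname{Tr}\Theta^2|\le\|\Theta\|_2^2\le\sum_j\|U_j\|_2^2.$$

This proves (16). □

## 4 Optimality and sharp information envelopes

### 4.1 Extracting a mode sorter

We prove Theorem 2.1. Let $\Pi$ project onto the eigenspaces of $B$ with eigenvalues at most one, and put $\sigma=\|\Pi B\|\le1$. Write

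$$H_{00}=\Pi H\Pi,\qquad H_{10}=(I-\Pi)H\Pi,\qquad H_{11}=(I-\Pi)H(I-\Pi).$$

At width one, $V_j$ is a vector for $j\le m$. Let $v_j=(\Pi\otimes I_N)V_j$, and let $M_j$ be the partial trace of $v_jv_j^*$ over the copy index. Set

$$Y_j=\frac{\operatorname{Tr}M_jH}{\operatorname{Tr}M_jB}\,\Sigma v_j,$$

with $Y_j=0$ if $v_j=0$ or $j=m+1$. Choose $K=\mathbf H_{00}+2\mathbf H_{10}$ and $U_j=\mathbf H_{00}V_j-Y_j$. Then $V_j^*U_j=0$ for $j\le m$. Moreover,

$$\mathbb E\sum_j\|\Sigma^{-1/2}Y_j\|_2^2=J(H):=\mathbb E\sum_{j\le m}\frac{(\operatorname{Tr}M_jH)^2}{\operatorname{Tr}M_jB},\qquad \mathbb E\sum_j\|Y_j\|_2^2\le\sigma J(H).$$

The two terms of $KV_j-U_j=2\mathbf H_{10}V_j+Y_j$ lie in orthogonal spectral subspaces of $\Sigma$. Using $\|U_j\|_2^2\le2\|\mathbf H_{00}V_j\|_2^2+2\|Y_j\|_2^2$ and (12) in (16), we find

$$\frac{\mathcal I(H)}N\le\|B^{-1/2}H_{11}B^{-1/2}\|_2^2+4\|B^{-1/2}H_{10}\|_2^2+4\|H_{00}\|_2^2+(1+4\sigma)\frac{J(H)}N. \tag{19}$$

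An eigenvalue $\lambda$ of $B$ satisfies $\min(1,1/\lambda)\le2/(1+\lambda)$. Comparing entries in an eigenbasis shows that the first three terms total at most $16\,\mathcal I_{\rm het}(H)$.

Now decompose each $M_j$ into eigenprojections. By Cauchy–Schwarz,

$$\frac{J(H)}N\le\int\frac{(x^*Hx)^2}{x^*Bx}\,\nu(dx),$$

where $\nu$ is a finite measure on unit vectors in the range of $\Pi$, independent of $H$. Equation (12) gives $\int xx^*d\nu\preceq\Pi$, and we add mass to obtain equality. The matrix $xx^*$ and the quadratic form in the integrand range over finite-dimensional spaces. Carathéodory's theorem therefore replaces $\nu$ by a finitely supported measure with the same two integrals. Absorbing the weights into the vectors gives a sorter with $\sum_lx_lx_l^*=\Pi$ and $J\preceq NF_{\mathsf S}$. When $B\preceq\varepsilon I_d$ we have $\Pi=I_d$ and $\sigma\le\varepsilon$, so (19) gives (4).

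It remains to compare $F_{\mathsf S}$ with $\mathcal I_{\mathsf S}$, for any sorter whose vectors lie in the range of $\Pi$. Weight the count at output $l$ by $t_l=x_l^*Hx_l/x_l^*Bx_l$. The mean of the weighted sum has derivative $F_{\mathsf S}(H)$ in direction $H$. The counts are independent Poisson variables given $z$, so its variance is

$$F_{\mathsf S}(H)+\sum_{l,l'}t_lt_{l'}|x_l^*Bx_{l'}|^2\le F_{\mathsf S}(H)+\sum_lt_l^2\,x_l^*B^2x_l\le(1+\sigma)F_{\mathsf S}(H).$$

The Cramér–Rao inequality gives $\mathcal I_{\mathsf S}\succeq F_{\mathsf S}/(1+\sigma)$. Since $(1+4\sigma)(1+\sigma)\le10$, this also proves (3). □

### 4.2 The trace envelope

Suppose $B\succeq sI_d$. For $j\le m$ let $P_j$ project onto the range of $V_j$, and put $P_{m+1}=0$. Define the random quantity

$$\kappa(H)=\sum_{j\le m}\|P_j\mathbf HV_j\|_2^2. \tag{20}$$

It measures the part of the perturbation that stays within individual detectors.

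For real $\theta$, apply (16) with

$$K=\theta\mathbf H,\qquad U_j=\frac{\theta}{1+2s}(I-P_j)\mathbf HV_j.$$

Using $\Sigma^{-1}\preceq I/s$, the component $P_j\mathbf HV_j$ has weight $\theta^2/s$, and its orthogonal complement has weight $2\theta^2/(1+2s)$. By (12),

$$\mathcal I(H)\le\frac{(1-\theta)^2}{s^2}N\|H\|_2^2+\theta^2\,\frac{2sN\|H\|_2^2+\mathbb E\kappa(H)}{s(1+2s)}. \tag{21}$$

In particular, $\theta=1$ gives

$$\mathcal I(H)\le2N\|H\|_2^2+\frac{\mathbb E\kappa(H)}s. \tag{22}$$

Let $\operatorname{Tr}_d$ denote the partial trace over $\mathbb C^d$. The basis identity $\sum_\mu\mathbf H_\mu X\mathbf H_\mu=I_d\otimes\operatorname{Tr}_dX$ and the bound $\operatorname{rank}P_j\le k$ imply

$$\sum_\mu\kappa(H_\mu)=\sum_{j\le m}\operatorname{Tr}\big[P_j(I_d\otimes\operatorname{Tr}_dV_jV_j^*)\big]\le k\sum_{j\le m}\|V_j\|_2^2\le kdN. \tag{23}$$

Sum (21) over $\mu$ and minimize over $\theta$. The identity $\min_\theta[(1-\theta)^2/\alpha+\theta^2/\beta]=1/(\alpha+\beta)$ gives (5).

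### 4.3 An attaining homodyne receiver

Counting photons in the $d$ input modes gives $\operatorname{tr}\mathcal I=Nd/(s(1+s))$ at $B=sI_d$. This is the first bound in (6). For the second, fix an integer $L$, let $N\ge Ld$, and put

$$\tau_j=j/L,\qquad B_j=(B^{-1}+\tau_jI)^{-1}.$$

We construct $L$ stages, none of whose settings uses $B$. At the start of stage $j$, the stored amplitude is $\sqrt{1-\tau_{j-1}}\,Z^{(j)}$. Here $Z^{(j)}$ is a $d\times N_j$ matrix, $N_j=N-(j-1)d$, whose columns are independent $\mathrm{CN}(0,B_{j-1})$ vectors given the record. This holds for $j=1$.

Tap every stored mode and heterodyne the amplitude $Z^{(j)}/\sqrt L$. Given the resulting matrix $Y$,

$$Z^{(j)}=B_jY/\sqrt L+\Xi,$$

where $\Xi$ has independent $\mathrm{CN}(0,B_j)$ columns. Mix the stored copies by a unitary $O$ such that $YO=(G,\,0)$, with $G=(YY^*)^{1/2}$. The last $N_j-d$ columns of $Z^{(j)}O$ are again independent $\mathrm{CN}(0,B_j)$ vectors, and are independent of the first $d$ columns. They pass to the next stage.

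The first $d$ stored columns form a square amplitude matrix $W$. The $H_\mu$ are also an orthonormal complex basis of all $d\times d$ matrices. Thus the quantities $\operatorname{Re}\operatorname{Tr}(H_\mu W)$ are quadratures of $d^2$ orthogonal modes, and we homodyne all of them. Given the record, the outcomes are jointly Gaussian with means

$$\sqrt{\frac{1-\tau_j}{L}}\;\operatorname{Tr}\Big[H_\mu\frac{B_jG+GB_j}2\Big].$$

At $B=sI_d$ they are independent, with common variance

$$\frac14+\frac{(1-\tau_j)s}{2(1+s\tau_j)}=\frac{1+2s-s\tau_j}{4(1+s\tau_j)}.$$

At the same point, the derivative of $B_j$ in direction $H$ is $H/(1+s\tau_j)^2$.

Unitary invariance gives $\mathbb EG=\gamma I_d$ for some $\gamma$. A uniformly chosen singular value $x$ of a standard complex Gaussian $d\times N_j$ matrix has $\mathbb Ex^2=N_j$ and $\mathbb Ex^4=N_j(N_j+d)$. The entries of $Y$ have variance at least one, so Hölder's inequality gives

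$$\gamma^2\ge\frac{(\mathbb Ex^2)^3}{\mathbb Ex^4}=\frac{N_j^2}{N_j+d}\ge N-Ld.$$

By Jensen's inequality, $\mathbb E\|(HG+GH)/2\|_2^2\ge(N-Ld)\|H\|_2^2$. Keep only the information in the homodyne means, and add it over the stages by the chain rule. For every $H$,

$$\mathcal I(H)\ge(N-Ld)\|H\|_2^2\cdot\frac1L\sum_{j=1}^L\frac{4(1-\tau_j)}{(1+s\tau_j)^3(1+2s-s\tau_j)}. \tag{24}$$

Divide by $N$, let $N\to\infty$, and then let $L\to\infty$. With $x=1+s\tau$, the Riemann sum tends to

$$\frac4{s^2}\int_1^{1+s}\frac{1+s-x}{x^3(2+2s-x)}\,dx=\frac{s(1+s)-\frac12\log(1+2s)}{s^2(1+s)^2}=g(s).$$

This proves (6).

### 4.4 Single-copy and collective benchmarks

We include short proofs of (7) to fix the constants. The corresponding copy rates appear in [4, 15].

Let $\rho=\rho_{sI_d}^{\otimes N}$, and let $\widehat H$ be the second quantization of $\mathbf H$. It commutes with $\rho$ and has variance $Ns(1+s)\|H\|_2^2$. The derivative of the state in direction $H$ is

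$$\rho\,\frac{\widehat H-Ns\operatorname{Tr}H}{s(1+s)}.$$

For a POVM $\mathsf M$ with outcome law $\mathsf P$, write $\rho^{1/2}\mathsf M(dy)\rho^{1/2}=\omega_y\,\mathsf P(dy)$. Define $\Omega_y\succeq0$ by $\operatorname{Tr}\Omega_yH=\operatorname{Tr}\omega_y\widehat H$. Then

$$\operatorname{tr}\mathcal I=\frac{\mathbb E\|\Omega_y-NsI_d\|_2^2}{s^2(1+s)^2}. \tag{25}$$

Since $\mathbb E\omega_y=\rho$, Cauchy–Schwarz gives $\mathcal J_Q\le1/(s(1+s))$.

For $N=1$, we have $\mathbb E\Omega_y=sI_d$ and $\|\Omega_y\|_2\le\operatorname{Tr}\Omega_y$. The total photon number has second moment $d^2s^2+ds(1+s)$. Hence the numerator of (25) is at most $d^2s^2+ds$. The chain rule extends this bound to adaptive single-copy measurements, and heterodyne gives the lower bound on $\mathcal J_1$.

For collective attainment, use the highest-weight measurement of [10]. Decompose Fock space into irreducible representations of $U(d)$; the state $\rho$ is scalar on each. Measure the summand, with highest weight $\lambda$, and then use the covariant POVM generated by its highest-weight vector. The matrix $\Omega_y$ then has spectrum $\lambda$. The quadratic Casimir identity gives

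$$\mathbb E\sum_i(\lambda_i-Ns)^2+\mathbb E\sum_i(d+1-2i)(\lambda_i-Ns)=Nd^2s(1+s).$$

The second term is at most $d^{3/2}$ times the square root of the first in absolute value. Thus the first term is asymptotic to the right side as $N\to\infty$. This proves (7).

The strict inequality and the limits in Theorem 2.2 follow from (5)–(7), using $g(s)\to2$ as $s\to0$. The upper bound in (8) follows from counting and heterodyne. For $s\le1$ and $k=1$, equation (5) gives

$$\frac{\mathcal J_L}{\mathcal J_Q}\le\frac{2s(1+s)}{1+2s}+\frac1d\le\frac{8/3}{1+1/s}+\frac1d,$$

which implies the lower bound in (8). For $s>1$ that bound follows from $\mathcal J_L\le\mathcal J_Q$. This completes Theorem 2.2. □

## 5 The finite-sample lower bounds

### 5.1 A hidden direction for source energies

We prove Theorem 2.3. Choose a prime $p$ with $r/2<p\le r$, and a $p$-dimensional subspace of $\mathbb C^d$ with projection $\Pi$. A complete set of mutually unbiased bases in that subspace consists of $M=p(p+1)\le3r^2/2$ unit vectors $u$. They form a projective 2-design [11], which means that

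$$\sum_uuu^*Xuu^*=\Pi X\Pi+\operatorname{Tr}(\Pi X)\,\Pi\qquad\text{for all }X. \tag{26}$$

We first choose the polynomial. Let $\phi$ be a uniform random unit vector in the span of the tensors $u^{\otimes n}$. This span has dimension at most $M$, so for each $u$,

$$\Pr\Big(|\langle\phi,u^{\otimes n}\rangle|^2\ge\frac1{2M}\Big)\ge\Big(1-\frac1{2M}\Big)^{M-1}\ge\frac12.$$

Fix $\phi$ for which at least half of the vectors satisfy the inner inequality, and call those vectors good. Put $f(z)=\langle\phi,z^{\otimes n}\rangle$, so that $F_f(A)=n!\langle\phi,A^{\otimes n}\phi\rangle$. Let $h=e^{\ell/n}-1$ and $A_u=a(I+huu^*)$. For every good $u$,

$$\frac{F_f(A_u)}{F_f(aI)}\ge\frac{(1+h)^n}{2M}\ge\frac4\delta. \tag{27}$$

Now fix any receiver of width $k$. Apply (26) to the mode index of $V_jV_j^*$, as in (23). Along every record,

$$\sum_u\kappa(uu^*)\le(1+k)\sum_{j\le m}\|(\Pi\otimes I_N)V_j\|_2^2\le2kpN.$$

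Let $\mathsf P_0$ and $\mathsf P_u$ be the record laws under $A=aI$ and $A=A_u$. Some good $u$ has $\mathbb E_0\kappa(uu^*)\le4kN/(p+1)\le8kN/r$. For this $u$, Markov's inequality gives

$$\mathsf P_0\big(\kappa(uu^*)>\kappa_0\big)\le\delta,\qquad \kappa_0=\frac{8kN}{r\delta}. \tag{28}$$

Each summand in (20) is known before its step is performed. Modify the receiver so that it stops just before the running sum would exceed $\kappa_0$, and measures only vacuum afterwards. The modified receiver has width $k$ and satisfies $\kappa(uu^*)\le\kappa_0$ surely.

Along the segment $B=cI+B_0+tuu^*$, $0\le t\le ch$, we have $B\succeq s_*I$. Since $rs_*\le k$, equation (22) gives, for the modified receiver,

$$\mathcal I(uu^*)\le2N+\frac{\kappa_0}{s_*}\le\frac{9kN}{\delta rs_*}.$$

The derivative of any event probability is at most $\frac12\sqrt{\mathcal I}$ in absolute value. The two modified endpoint laws therefore have total variation distance at most

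$$\frac{3ch}2\sqrt{\frac{kN}{\delta rs_*}}\le\delta,$$

by the hypothesis in (11) and the bound $h\le(\ell/n)e^{\ell/n}$. The two receivers agree on records without a stop. With (28), this gives $\mathsf P_0(E)-\mathsf P_u(E)\le2\delta$ for every event $E$.

We finish with the two-point argument of [16]. For positive targets $\theta_0,\theta_1$ and any real $Y$,

$$\sum_{i=0}^1\frac{\theta_i}{\theta_0+\theta_1}\Big(\frac Y{\theta_i}-1\Big)^2\ge1-\frac{4\theta_0\theta_1}{(\theta_0+\theta_1)^2}.$$

For our pair, (27) makes the right side at least $1-\delta$. Integrate against the common part of $\mathsf P_0$ and $\mathsf P_u$, whose mass is at least $1-2\delta$. The worst-case risk is at least $1-3\delta$. The polynomial was chosen before the receiver, so this proves (11). □

### 5.2 A supported prior for tomography

We prove Theorem 2.4. Run the receiver on $100$ independent batches; this is still a receiver of width $k$, on $N'=100N$ copies. Select an estimate lying within $2\epsilon$ of a strict majority of the estimates, if one exists. By Hoeffding's inequality, it is within $3\epsilon$ of $\rho_B$ except with probability $e^{-100/18}<0.004$.

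Restrict to

$$B=\frac{I+tX}d,\qquad X=X^*,\quad\|X\|\le1,\qquad t=\frac12\min\Big\{1,\sqrt{\frac{d^3}{kN'}}\Big\}.$$

Equations (22)–(23) with $s=1/(2d)$ give $\operatorname{tr}\mathcal I\le4kN'd^2$. The information about $X$ therefore has trace at most $4kN't^2\le d^3$.

Give $X$ the density proportional to $e^{-\Phi}=\det(I-X^2)^{4d}$ on the unit ball. Its extension by zero is twice continuously differentiable, so $\mathbb E\|\nabla\Phi\|_2^2=\mathbb E\Delta\Phi$. For the eigenvalues $x_i$ of $X$, put $\alpha_i=1/(1-x_i)$ and $\beta_i=1/(1+x_i)$. Then

$$\|\nabla\Phi\|_2^2=16d^2\sum_i(\alpha_i-\beta_i)^2,\qquad \Delta\Phi=4d\Big[\Big(\sum_i\alpha_i\Big)^2+\Big(\sum_i\beta_i\Big)^2\Big]\le4d^2\sum_i(\alpha_i^2+\beta_i^2).$$

Since $2\alpha_i\beta_i=\alpha_i+\beta_i\le|\alpha_i-\beta_i|+2$, we have $\alpha_i^2+\beta_i^2\le2(\alpha_i-\beta_i)^2+9/4$. Hence $\Delta\Phi\le\frac12\|\nabla\Phi\|_2^2+9d^3$, and the prior information has trace at most $18d^3$.

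For a $q$-dimensional parameter, the van Trees inequality [6] bounds the Bayes squared error below by $q^2$ divided by the sum of the mean data information trace and the prior information trace. With $q=d^2$, every estimator satisfies

$$\mathbb E\|\widehat X-X\|_2^2\ge d/19. \tag{29}$$

To pass from states to $X$, note that $\rho_B$ has vacuum probability $p_B=\det(I+B)^{-1}\ge e^{-3/2}$. Its one-photon block is $p_BQ_B$, where $Q_B=B(I+B)^{-1}$ has trace at most $3/2$. Comparing these two blocks gives

$$p_B\|Q_B-Q_{B'}\|_1\le\tfrac32\|\rho_B-\rho_{B'}\|_1.$$

The identity $B-B'=(I+B)(Q_B-Q_{B'})(I+B')$ and the bound $\|I+B\|\le5/2$ then give

$$\|B-B'\|_1\le43\,\|\rho_B-\rho_{B'}\|_1$$

throughout the family.

Let $\widehat X$ label a state of the restricted family closest to the selected estimate. On the success event, that state is within $6\epsilon$ of $\rho_B$, so

$$\|\widehat X-X\|_2^2\le2\|\widehat X-X\|_1\le516\,d\epsilon/t.$$

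On the failure event, $\|\widehat X-X\|_2^2\le4d$. Thus (29) implies $1/19\le516\epsilon/t+0.016$, and so $t\le15000\,\epsilon$. For $\epsilon<1/30000$, the definition of $t$ now forces $N\ge c_0d^3/(k\epsilon^2)$. □

## 6 Measurement boundary and worked examples

In [16], collective consistency can coexist with complete heterodyne collapse exactly when the output floor tends to zero. In growing dimension, the same boundary separates collective measurements from all of linear optics.

**Corollary 6.1.** *Fix $k$. Consider a sequence of energy experiments with $B_0$ a multiple of the identity, degrees $n\ge5$, and $d\to\infty$. There is a sequence of copy budgets with $R_Q\to0$ and $R_L\to1$ if and only if $s_0\to0$.*

*Proof.* Here $s_*=s_0$. If $s_0\to0$, then $r\to\infty$. Take

$$N=\big\lceil r^{1/10}n^2s_0/c^2\big\rceil.$$

Then $x_Q\to0$, so $R_Q\to0$ by (10). For fixed $\delta$, the condition $n\ge5$ gives $re^{-2\ell/n}\ge(\delta/12)^{2/5}r^{1/5}$. Also $n^2s_0/c^2\ge1$ eventually. Hence (11) applies for all late terms of the sequence, and $R_L\to1$.

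Conversely, heterodyne has width one, so $R_L\le R_{\rm het}$. By (10), the two risk limits force $x_Q\to0$ and $x_{\rm het}\to\infty$. Their ratio $1+1/s_0$ must then diverge. □

### 6.1 Polarization of faint light

Take $d=2$, $k=1$ and $B=sI_2$. The three Stokes directions are the Pauli matrices divided by $\sqrt2$. For these directions, each step contributes at most $\|V_j\|_2^2/2$ to the sum of the three quantities (20). That sum is therefore at most $N$. By (22), the total Stokes information is at most $N(1/s+6)$, while the collective value is asymptotic to $3N/(s(1+s))$.

At $s=0.01$, these values are $106N$ and about $297N$. A polarizing beam splitter with two counters already gives about $99N$. No arrangement of delay lines, interferometers, coherent light and single-mode detectors can close the remaining gap.

### 6.2 A large faint array

Take $d=10^4$, $s=0.01$ and $k=1$. Theorem 2.2 gives

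$$\mathcal J_1\le0.991,\qquad 1.947\le\mathcal J_L\le1.971,\qquad \mathcal J_Q\approx99.01.$$

The receiver of Section 4.3 uses only linear optics and quadrature detection, yet it nearly doubles the best single-copy quantum information. Reaching the collective value, about fifty times higher, requires a resource outside the class. Such resources include nonclassical light in the interferometer, nonlinear or squeezing operations on stored light, and much wider detectors.

**Scope.** The leading constants are exact for $s\to0$ with $ds/k\to\infty$, and for $k=1$ with $ds\to0$. At fixed $s$ and $k$, as $d\to\infty$, we place $\mathcal J_L$ between $g(s)$ and $2/(s^2+(1+s)^2)$ but do not determine it. We do not claim that the dependence on $k$, the logarithmic factor in (11), or the restriction $n\ge5$ is optimal.
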